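# Support Recovery from the Wrong Votes of Distributed-OMP

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed orthogonal matching pursuit (OMP), each machine votes for one of $d$ variables and a fusion center adopts the most popular one. At a signal-to-noise ratio $r<1$ almost all votes are wrong, and about $d^{(1-\sqrt r)^2}$ machines are needed before a correct one appears. We ask what the wrong votes reveal to a center that knows the design matrices. We prove that they determine the support, even when no machine ever names a support index. For incoherent deterministic designs with $n$ rows and suitable moments, the optimal number of machines is $\min\{n^2,d^{(1-\sqrt r)^2}\}$ up to logarithmic factors. One sign bit per vote replaces $n^2$ by $n$. Where the first term is smaller, we find the exact constant. For one-sparse vectors at low signal-to-noise ratio, no other message of the same length improves on the signed vote.

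## 1 INTRODUCTION

A basic task in high-dimensional statistics is to find the few variables on which a response depends. In the sparse linear model one observes

$$\mathbf y=\mathbf X\boldsymbol\theta+\sigma\boldsymbol\xi,$$

where $\mathbf X\in\mathbb R^{n\times d}$ has unit-norm columns, $\boldsymbol\xi$ is standard Gaussian, and $\boldsymbol\theta$ has $K\ll d$ nonzero entries. Write the smallest nonzero magnitude as $\sigma\sqrt{2r\log d}$, and call $r$ the signal-to-noise ratio (SNR). When $r<1$, one such data set does not suffice to find the support of $\boldsymbol\theta$.

Suppose that $M$ machines each hold such a data set and can communicate with a fusion center. Averaging debiased-Lasso estimates combines their evidence, but takes $d$ numbers from every machine (Lee et al., 2017; Battey et al., 2018). Voting is much cheaper, since a machine sends only a few indices (Wimalajeewa and Varshney, 2013, 2014).

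Amiraz, Krauthgamer and Nadler (2022b) analyzed a voting scheme called DJ-OMP. In each of $K$ rounds, every machine performs one step of OMP, and the center adopts the index with the most votes. They proved that for incoherent deterministic designs, and $r$ not too small relative to the coherence, roughly $d^{\beta}$ machines suffice, where

$$\beta=(1-\sqrt r)^2 .$$

The same exponent appears for short messages in the normal means problem (Amiraz et al., 2022a) and for debiased-Lasso votes (Fonseca and Nadler, 2023). The reason is that a machine names a weak support index with probability about $d^{-\beta}$.

Hence nearly all the communication in these schemes consists of wrong votes, which the center discards. Yet when $n\ll d$ the columns cannot be orthogonal, and a wrong column is slightly more likely to win if it is correlated with a true one. This suggests a question: *can the support be recovered from the wrong votes alone, and how many of them does it take?*

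We answer this question for a center that knows the design matrices, as it does when it assigns sensing matrices to sensors. Our main result, Theorem 4.1, gives the sharp number of machines over all ways of counting the votes. For $n$ small enough relative to $d^\beta$, it is

$$\frac{n^2}{2\kappa\, r^2\log^3 d}\ \text{ for the original votes},\qquad \frac{n}{2r\log d}\ \text{ if each vote also carries a sign}.$$

Here $\kappa$ is a fourth-moment parameter of the design, equal to $2$ for random designs. For example, let $n=d^{0.1}$ and $r=0.01$. Up to logarithmic factors, plurality needs $d^{0.81}$ machines. Counting the same votes differently needs $d^{0.2}$, and one more bit per vote reduces this to $d^{0.1}$. For polylogarithmic $n$, the number of machines falls from polynomial to polylogarithmic in $d$. Theorem 4.2 determines when plurality is nevertheless optimal, and Theorem 4.3 compares the signed vote with arbitrary messages.

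The difficulty is that the effect we exploit is very small. The signal changes the probability of a typical wrong vote by a fraction of order $r\log^2 d/n$. For deterministic designs, this can be far below the error of extreme-value approximations. That error does not average out, because all machines may share one design. We therefore approximate the *derivatives* of the vote probabilities with respect to the signal. The resulting Lemma A.1 has errors proportional to the effect itself, and so applies at arbitrarily low SNR.

**Notation.** Logarithms are natural. Limits are taken as $d\to\infty$ with $K$ fixed, while $n$, $M$, $r$ and the designs may depend on $d$. The standard Gaussian density and upper tail are $\phi$ and $\Phi^c$. For matrices, $\|\cdot\|$ is the operator norm and $\circ$ is the entrywise product. "With high probability" means with probability $1-o(1)$.

## 2 PROBLEM SETUP

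Machine $m\in[M]$ holds a deterministic matrix $\mathbf X^{(m)}\in\mathbb R^{n\times d}$ with unit-norm columns $\mathbf x_i^{(m)}$, and the response

$$\mathbf y^{(m)}=\mathbf X^{(m)}\boldsymbol\theta+\sigma\boldsymbol\xi^{(m)} .$$

The noises $\boldsymbol\xi^{(m)}\sim\mathcal N(0,\mathbf I_n)$ are independent. The matrices may coincide or differ, and the center knows them.

For $0<r<1$ let $\theta_{\min}=\sigma\sqrt{2r\log d}$. Let $\Theta_r$ be the set of vectors with exactly $K$ nonzero entries, each of magnitude at least $\theta_{\min}$. No upper bound is placed on the entries. Write $\mathcal S=\operatorname{supp}(\boldsymbol\theta)$. The *success probability* of a scheme with output $\hat S$ is $\inf_{\boldsymbol\theta\in\Theta_r}\Pr[\hat S=\mathcal S]$. The scheme *succeeds* if this tends to $1$, and *fails* if it tends to $0$.

## 3 COUNTING RULES FOR DISTRIBUTED OMP

Given a set $s\subset[d]$, a machine computes the residual $(\mathbf I-\mathbf P_s)\mathbf y$, where $\mathbf P_s$ projects onto the span of its columns indexed by $s$. It then finds

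$$J=\arg\max_{i}|\langle \mathbf x_i,(\mathbf I-\mathbf P_s)\mathbf y\rangle|,\qquad u=\operatorname{sign}\langle \mathbf x_J,(\mathbf I-\mathbf P_s)\mathbf y\rangle .$$

The *unsigned vote* $J$ is the message of DJ-OMP. The *signed vote* is the pair $(J,u)$. We put $q=1$ for signed votes and $q=2$ for unsigned ones, since the signal affects their distribution at order $q$.

A *counting rule* starts from $S_0=\emptyset$. In round $t=1,\dots,K$ it collects the votes for the set $S_{t-1}$ and adds one index to form $S_t$. Finally it outputs a set $\hat S$. Its choices may be arbitrary, possibly randomized, functions of the designs, $r$, $\sigma$ and the votes received so far. DJ-OMP is the rule that adds the plurality winner and outputs $S_K$.

In our rule, a vote for one column gives credit to the others according to their correlation with it. Define

$$\gamma^{(m)}_{ij}=\sqrt n\,\langle \mathbf x^{(m)}_i,\mathbf x^{(m)}_j\rangle\quad(i\ne j),\qquad \gamma^{(m)}_{ii}=0 .$$

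The credit that index $i$ receives from the vote of machine $m$ is

$$c_i^{(m)}=u\,\gamma^{(m)}_{iJ}\quad(q=1),\qquad c_i^{(m)}=\big(\gamma^{(m)}_{iJ}\big)^2-1\quad(q=2).$$

The *baseline* $b_i^{(m)}(s)$ is the expectation of $c_i^{(m)}$ when the input set is $s$ and $\boldsymbol\theta=0$. It depends only on $s$ and the design, and it vanishes for $q=1$.

> **Algorithm 1: Distributed Weighted OMP (DW-OMP)**
>
> Set $S_0=\emptyset$ and $t_c=12M/d+4\log d$. For $t=1,\dots,K$:
>
> 1. Each machine sends its vote for the set $S_{t-1}$.
> 2. If some index has at least $t_c$ votes, ignoring signs, let $j_t$ be a plurality winner.
> 3. Otherwise let $j_t$ maximize $|T_i|$ over $i\notin S_{t-1}$, where $T_i=\frac1M\sum_m\big(c_i^{(m)}-b_i^{(m)}(S_{t-1})\big)$.
> 4. Broadcast $j_t$ and set $S_t=S_{t-1}\cup\{j_t\}$.
>
> Output $S_K$.

**Computation and Communication Complexity.** The machines do the same work as in DJ-OMP, namely $O(ndK)$ operations and $O(K\log d)$ bits each. The center spends $O(ndM)$ operations per round on the credits, and needs neither $r$ nor $\sigma$. For $q=2$ it can estimate the baselines from $\lceil\log d\rceil$ simulated pure-noise votes per machine. Our guarantees also cover this implementation.

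**Related Works.** The index of a maximum is known to be an efficient message in other problems. Hadar and Shayevitz (2019) showed that for estimating a correlation, the index of the largest of $d$ independent Gaussians is worth about $2\log d$ samples. Greedy correlation maximization underlies sparse regression codes (Venkataramanan et al., 2014), which Vardhan and Mazumdar (2026) use for distributed mean estimation. Kipnis and Reeves (2021) showed that encoding with a random spherical code acts like additive Gaussian noise. Our signed score applies the same idea, with the design serving as the codebook. Our unsigned score resembles diagonal thresholding in sparse PCA (Johnstone and Lu, 2009).

## 4 THEORETICAL RESULTS

We first describe the designs that we consider, and then state the guarantees. All proofs are in Appendix A.

**Design Conditions.** Let $\mu_{\max}=\max_m\max_{i\neq j}|\langle \mathbf x_i^{(m)},\mathbf x_j^{(m)}\rangle|$. The $o(1)$ terms below are uniform over machines and indices.

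**Assumption 4.1.** $\log^{13}d\le n\le d$ and $\mu_{\max}\le n^{-1/3}$.

**Assumption 4.2.** For all $i,k\in[d]$,

$$\frac1d\sum_{j}\gamma_{ij}^{(m)}\gamma_{kj}^{(m)}=\mathbb 1\{i=k\}+o(1).$$

**Assumption 4.3** (imposed only when $q=2$). There is a constant $\kappa>0$ such that for all $i,k,l\in[d]$,

$$\frac1d\sum_{j}\Big(\big(\gamma_{ij}^{(m)}\big)^2-1\Big)\gamma_{kj}^{(m)}\gamma_{lj}^{(m)}=\kappa\,\mathbb 1\{i=k=l\}+o(1).$$

Under Assumption 4.1, our $r$ equals the SNR of Amiraz et al. (2022b) up to a factor $1+o(1)$. If $n=o(d)$, every unit-norm tight frame that satisfies Assumption 4.1 also satisfies Assumption 4.2. Column-normalized Gaussian and Rademacher matrices satisfy all three assumptions with high probability, with $\kappa=2$ (Lemma A.6).

### 4.1 Support Recovery Guarantees

Define

$$M_1=\frac{n}{2r\log d},\qquad M_2=\frac{n^2}{2\kappa\,r^2\log^3d}.$$

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold, fix $\epsilon\in(0,1)$, and let $r=r(d)\in(0,1)$ be arbitrary.*

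*(a) If $n^q\le d$ and $M\ge(1+\epsilon)M_q$, then DW-OMP succeeds.*

*(b) If $n^q\log^3d\le d^{\beta}$ and $M\le(1-\epsilon)M_q$, then every counting rule fails.*

The SNR may tend to zero at any rate, regardless of the coherence. To interpret $M_1$, recall that pooling all the data multiplies the SNR by $M$, so that a centralized method needs about $1/r$ machines. A signed vote is thus worth $2\log d$ of the $n$ samples held by the machine.

The next theorem covers the whole range of $n$ and compares DW-OMP with plurality.

**Theorem 4.2.** *Let Assumptions 4.1–4.3 hold, and fix $r\in(0,1)$.*

*(a) DW-OMP succeeds if $M\ge\min\{2M_q,\ d^\beta\log^2d\}$. Every counting rule fails if $M\le\min\{M_q/2,\ d^\beta/\log^6d\}$.*

*(b) Suppose that $M\le d^\beta/\log d$ and that all nonzero entries of $\boldsymbol\theta$ have magnitude $\theta_{\min}$. With high probability, no machine votes for a support index on any input set $s\subsetneq\mathcal S$. In particular, DJ-OMP fails.*

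Up to logarithmic factors, plurality is therefore an optimal way to count unsigned votes precisely when $n\ge d^{\beta/2}$. Moreover, if $2M_q\le M\le d^\beta/\log d$, then for the vectors in part (b), DW-OMP finds the entire support from $KM$ votes that are all wrong.

### 4.2 Optimality of the Signed Vote

Once the center knows the designs, machines could send other summaries of their data. We show that at low SNR they gain nothing by doing so. Let $\mathbf G^{(m)}=\mathbf X^{(m)\top}\mathbf X^{(m)}$.

**Assumption 4.4.** Uniformly in $m$,

$$\|\mathbf G^{(m)}\|\le(1+o(1))\frac dn,\qquad \Big\|\mathbf G^{(m)}\circ\mathbf G^{(m)}-\frac1n\mathbf 1\mathbf 1^\top\Big\|=o\Big(\frac d{n\log^2d}\Big).$$

The random designs above satisfy this as well when $n=o(d/\log^2d)$.

**Theorem 4.3.** *Let $K=1$, fix $\epsilon\in(0,1)$, and let Assumptions 4.1 and 4.4 hold. Let $r=r(d)\in(0,1)$ satisfy $n=o(d^{2\beta-1})$. Suppose that each machine sends one of $2d$ symbols, chosen as an arbitrary function of its data. If $M\le(1-\epsilon)M_1$, then the success probability of every decoder is at most $1-\epsilon+o(1)$.*

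We now place these results among earlier ones. The voting guarantees cited in Section 1 need $d^{\beta+o(1)}$ machines for messages of $O(K\log d)$ bits. Their center does not use the designs, and our improvement relies on this extra knowledge.

With known designs, the *order* of $M_1$ is to be expected. A machine could send the signs of $\log_2(2d)$ responses, as in one-bit compressed sensing (Boufounos and Baraniuk, 2008). Each sign retains a fraction $2/\pi$ of a sample's Fisher information, so this message is weaker than the signed vote by a factor of about $\pi\log2\approx2.18$. Also, Barnes et al. (2020) showed that in Gaussian models Fisher information grows at most linearly in the message length. For signed votes, our contribution is the exact threshold and the fact that OMP itself attains it. This includes constant $r$, where the coefficient is much larger than $\sigma$.

The coding results cited in Section 3 rely on independent samples or on a random codebook. Here the codebook is deterministic, and it also generates the signal. For unsigned votes we know of no earlier counterpart to the threshold $M_2$.

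## 5 DISCUSSION

Correlation between columns is usually an obstacle for OMP, but here it carries the information. A wrong signed vote is informative through the mean of the squared correlations, and a wrong unsigned vote through their variance. When $d\gg n^2$, neither can be made small. The bound of Welch (1974) forces the average of $\gamma_{ij}^2$ to be at least $1-o(1)$, and the bound of Sidelnikov (1974) forces $\kappa\ge2$. So among the designs we consider, random ones give the least informative unsigned votes.

Amiraz et al. (2022b) conjectured that $O(K\log d)$ bits per machine cannot suffice at low SNR. By Theorem 4.1, for our designs any such barrier must restrict either the number of machines or what the center knows.

Our results are asymptotic, and we have not studied the dimensions at which the gain appears in practice. They assume fixed $K$ and columns of equal norm. Two natural problems remain. One is to find the thresholds for growing $K$. The other is to extend Theorem 4.3 from $n\ll d^{2\beta-1}$, which requires $r<(1-1/\sqrt2)^2$, to the whole range of Theorem 4.1(b).

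## A PROOFS

We begin by stating four lemmas. Section A.1 deduces Theorems 4.1 and 4.2 from them, and Sections A.2 and A.3 prove them. Section A.4 proves Theorem 4.3, and Section A.5 verifies the examples.

**Preliminaries.** By scaling, take $\sigma=1$. Put $\ell=\sqrt{2\log d}$ and $\nu=n^{-1/3}$. Assumption 4.1 gives $\nu\ell^8\to0$. All estimates below are uniform over machines, indices and $\boldsymbol\theta$.

Fix a machine and a nonrandom set $s\subsetneq\mathcal S$, and let

$$U=\mathcal S\setminus s,\qquad \Delta=\max_{k\in U}|\theta_k|,\qquad \alpha=e^{-(\ell-\Delta)_+^2/2}.$$

Then $\alpha\ge d^{-\beta}\ge 1/d$, and $\alpha=d^{-\beta}$ when $\Delta=\theta_{\min}$.

The variables $Z_i=\langle\mathbf x_i,(\mathbf I-\mathbf P_s)\mathbf y\rangle$, $i\notin s$, are jointly Gaussian. Their covariances and means are

$$\Sigma_{ij}=\langle\mathbf x_i,(\mathbf I-\mathbf P_s)\mathbf x_j\rangle,\qquad a_i=\sum_{k\in U}\Sigma_{ik}\theta_k .$$

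Gershgorin's theorem gives $\|\mathbf P_s\mathbf x_i\|^2\le K\nu^2/(1-K\nu)$ for $i\notin s$, so $\Sigma_{ij}=\langle\mathbf x_i,\mathbf x_j\rangle+O(\nu^2)$. Consequently

$$\Sigma_{ij}=\mathbb 1\{i=j\}+O(\nu),\qquad a_i=O(\nu\Delta)\ \ (i\notin U),\qquad |a_i|\le(1+O(\nu))\Delta\ \ (i\in U). \tag{1}$$

Let $\bar a^2=\frac1d\sum_{j\notin U}a_j^2$, where the sum is over coordinates of $Z$. Since $|\gamma_{ij}|\le n^{1/6}$ and $n\le d$, omitting the terms $j\in\mathcal S$ does not affect Assumptions 4.2 and 4.3. As $\sqrt n\,\nu^2\to0$, we obtain

$$\sqrt n\,a_j=\sum_{k\in U}\gamma_{kj}\theta_k+o(\Delta)\quad(j\notin\mathcal S),\qquad n\bar a^2=\sum_{k\in U}\theta_k^2+o(\Delta^2). \tag{2}$$

Finally, put $\kappa_1=1$, $\kappa_2=\kappa$, and

$$\lambda=\frac{\kappa_q\,\ell^q}{q\,n^{q/2}},\qquad D=\frac{(\lambda\theta_{\min}^q)^2}{2\kappa_q}=\frac{\kappa_q(\ell\theta_{\min})^{2q}}{2q^2n^q}=\frac{\log d}{M_q}. \tag{3}$$

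**Proof outline and lemmas.** The main lemma describes how a shift of the mean changes the location of the maximum of a weakly correlated Gaussian vector.

**Lemma A.1.** *Let $Z\sim\mathcal N(\mathbf a,\Sigma)$ be any Gaussian vector with $d-O(1)$ coordinates that satisfies (1), for some set $U$ with $|U|\le K$ and some $\Delta>0$ with $\alpha=o(1)$. Let $p_j^{\pm}=\Pr[\pm Z_j>|Z_i|\text{ for all }i\ne j]$, and let $p_j^0$ be their common value when $\mathbf a$ is replaced by $0$. For $j\notin U$,*

$$2d\,p_j^{\pm}=1+o(1),\qquad 2d\,p_j^0=1+o(1), \tag{4}$$

$$2d\,(p_j^\pm-p_j^0)=\ell\,\big[\pm a_j+o(|a_j|+\bar a)+O(\alpha\Delta)\big], \tag{5}$$

$$2d\,(p_j^++p_j^--2p_j^0)=\ell^2\big[a_j^2-\bar a^2+o(a_j^2+\bar a^2)+O(\alpha\Delta^2)\big]. \tag{6}$$

*For $j\in U$,*

$$p_j^\pm=O(\alpha\ell),\qquad p_j^\pm-p_j^0=O(\alpha\ell^2\Delta),\qquad p_j^++p_j^--2p_j^0=O(\alpha\ell^3\Delta^2). \tag{7}$$

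Taking $\mathbf a=0$ and $U=\emptyset$ shows that $2dp_j^0=1+o(1)$ for every $j$.

For the upper bounds we distinguish two cases in each round. If $\alpha$ is large, a support index reaches the threshold $t_c$, by Lemma A.2. If $\alpha$ is small, the scores identify a support index, by Lemma A.3. The lower bounds use Lemma A.4, which limits the information in one vote. These three lemmas are stated under Assumptions 4.1–4.3.

**Lemma A.2.** *For large $d$ and any $\Delta$, we have $\Pr[J=j]\le2/d$ for all $j\notin\mathcal S$, and $\Pr[J\in U]=\Omega(\alpha/\ell)$.*

**Lemma A.3.** *If $\alpha\le n^{-3q/4}$, then for every $i\notin s$,*

$$\mathbb E[c_i]-b_i(s)=\lambda\big(\theta_i^q+o(\Delta^q)\big),\qquad \mathbb E[c_i^2]=\kappa_q+o(1),\qquad |c_i|\le n^{q/6}.$$

**Lemma A.4.** *Suppose that $U=\{k\}$, $\theta_k=\theta_{\min}$ and $d^{-\beta}=o(1)$. Let $L$ be the log-likelihood ratio of the vote under $\boldsymbol\theta$ against $\boldsymbol\theta=0$, and let $\delta=n^q\ell^5d^{-\beta}$. Then under $\boldsymbol\theta$,*

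$$\mathbb E[L]\le D\,(1+o(1)+O(\delta)),\qquad \mathbb E[L^2]=O(D(1+\delta)).$$

### A.1 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1(a).* Following Amiraz et al. (2022b), we handle the dependence between rounds by a union bound over the fewer than $2^K$ sets $s\subsetneq\mathcal S$. It suffices to show that for each fixed $s$, the center adds an element of $U$ with high probability.

Let $v_j$ be the number of votes for $j$. We use the Chernoff bounds $\Pr[v_j\ge x]\le2^{-x}$ for $x\ge6\,\mathbb Ev_j$, and $\Pr[v_j\le\mathbb Ev_j/2]\le e^{-\mathbb Ev_j/8}$. By Lemma A.2, each $j\notin\mathcal S$ has $\Pr[v_j\ge t_c]\le2^{-t_c}\le d^{-2}$. So with high probability, Step 2 does not select a wrong index.

By the same lemma, some $k\in U$ has $\mathbb Ev_k=\Omega(M\alpha/\ell)$. Suppose that

$$\alpha d/\ell\to\infty\quad\text{and}\quad M\alpha/\ell^3\to\infty. \tag{8}$$

Then $\mathbb Ev_k\ge2t_c$ for large $d$, so $v_k\ge t_c$ with probability at least $1-1/d$. Hence Step 2 selects an element of $U$ with high probability.

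*Case 1: $\alpha>n^{-3q/4}$.* Since $n^q\le d$, we have $\alpha d\ge d^{1/4}$. Since $r<1$, we have $M\ge M_q=\Omega(n^q/\ell^{4q-2})$, and so $M\alpha/\ell^3=\Omega(n^{q/4}/\ell^{4q+1})\to\infty$. Thus (8) holds.

*Case 2: $\alpha\le n^{-3q/4}$.* We show that Step 3 is correct as well. Put $x=\lambda\theta_{\min}^q$, and note that $xn^{q/6}=O((\nu\ell^2)^q)=o(1)$. For any fixed $\eta\in(0,1)$, Bernstein's inequality, Lemma A.3 and (3) give

$$\Pr\big[|T_i-\mathbb ET_i|\ge\eta x\big]\le2\exp\Big(-\frac{M\eta^2x^2}{2\kappa_q+o(1)}\Big)=2d^{-(1-o(1))\eta^2M/M_q}. \tag{9}$$

Choose $\eta<1$ with $\eta^2(1+\epsilon)>1$, and recall that $x\le\lambda\Delta^q$. By Lemma A.3 and a union bound, with high probability

$$\max_{i\notin\mathcal S}|T_i|\le(\eta+o(1))\lambda\Delta^q .$$

Now take $k\in U$ with $|\theta_k|=\Delta$, and apply (9) with $(1-\eta)/2$ in place of $\eta$. With high probability $|T_k|\ge(\frac{1+\eta}2-o(1))\lambda\Delta^q$. So the maximizer in Step 3 lies in $U$.

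If the baselines are simulated, then (9) applies to the simulated votes with $M\lceil\log d\rceil$ in place of $M$. With high probability all scores then change by $o(x)$, and the conclusion stands. ∎

*Proof of Theorem 4.1(b).* Let $s^*=\{1,\dots,K-1\}$, and draw $k$ uniformly from $\{K,\dots,d\}$. Set $\theta_k=\theta_{\min}$, and $\theta_i=B^{\,i}$ for $i\in s^*$, where $B$ is large.

Consider an input set $s\ne s^*$ with $|s|\le K-1$, and let $i$ be the largest element of $s^*\setminus s$. As $B\to\infty$, the vector $Z/B^{\,i}$ tends to the $i$-th column of $\Sigma$, so the signed vote is $(i,+)$ with probability tending to one. Choose $B$ so large that, with probability at least $1-1/d$, this happens for all machines and all such $s$. These votes do not depend on $k$. Up to an error of $1/d$, a counting rule therefore yields an estimator $\hat k$ that uses only the $M$ votes for the set $s^*$.

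Let $P_k$ be the joint law of these votes, and let $P_0$ be their law when $\boldsymbol\theta=0$. Splitting according to the size of the likelihood ratio gives

$$P_k[\hat k=k]\le P_k\Big[\log\frac{dP_k}{dP_0}>(1-\tfrac\epsilon2)\log d\Big]+d^{1-\epsilon/2}P_0[\hat k=k]. \tag{10}$$

The last term averages to $O(d^{-\epsilon/2})$ over $k$. The hypothesis on $n$ gives $\delta=O(1/\ell)$ in Lemma A.4. Under $P_k$, the log-likelihood ratio thus has mean at most $(1-\epsilon+o(1))\log d$ and variance $O(\log d)$. By Chebyshev's inequality, the first term in (10) is $O(1/\log d)$. The average probability of recovery tends to zero, and hence so does the worst-case one. ∎

*Proof of Theorem 4.2.* (a) If $M\ge d^\beta\log^2d$, then (8) holds for every $s$, because $\alpha\ge d^{-\beta}$ and $\beta<1$ is fixed. Otherwise $2M_q\le M<d^\beta\log^2d$. This implies $n^q\le d$ for large $d$, so Theorem 4.1(a) applies.

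For the lower bound, repeat the preceding proof with $\epsilon=1/2$. The only change is that $\delta$ need not be small. Its contribution to the mean and to the variance is $O(MD\delta)=O(M\ell^{4q+5}d^{-\beta})=O(\ell)$, which is $o(\log d)$.

(b) For each $s\subsetneq\mathcal S$ we have $\alpha=d^{-\beta}$, so $\Pr[J\in U]=O(\ell d^{-\beta})$ by (7). Take a union bound over machines and sets. ∎

### A.2 Proofs of Lemmas A.2, A.3 and A.4

*Proof of Lemma A.2.* Take $k\in U$ with $|\theta_k|=\Delta$. By symmetry assume $\theta_k>0$, so that $a_k=(1+O(\nu))\Delta$.

Let $j\notin\mathcal S$, and suppose first that $\Delta\le10\ell$. Deleting the coordinates in $U$ can only increase the probability that $j$ wins. The remaining means are $O(\nu\ell)$, so Lemma A.1 applies with $\emptyset$ in place of $U$ and $\ell/2$ in place of $\Delta$. By (4), $\Pr[J=j]\le2/d$.

If $\Delta>10\ell$, then $a_k-|a_j|\ge9\ell$. So $J=j$ requires $Z_j$ or $Z_k$ to deviate from its mean by at least $4\ell$, which has probability $O(d^{-16})$.

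For the second claim we split the noise as in Amiraz et al. (2022b). Put $W=Z_k-a_k$, and write $Z_i=a_i+(\Sigma_{ik}/\Sigma_{kk})W+Y_i$. The $Y_i$ are centered Gaussians of variance at most one, and they are independent of $W$. Hence $\max_i|Y_i|\le\ell$ with probability at least $1-2d\Phi^c(\ell)\ge1/2$. On this event, if $W\ge0$, then

$$Z_k\ge(1-O(\nu))(\Delta+W),\qquad \max_{i\notin\mathcal S}|Z_i|\le O(\nu)(\Delta+W)+\ell .$$

So $J\in U$ whenever also $W\ge(\ell-\Delta)_++C\nu\ell$, for a suitable constant $C$. Since $\nu\ell^2\to0$, this last event has probability $\Omega(\alpha/\ell)$. ∎

*Proof of Lemma A.3.* The bound on $|c_i|$ follows from Assumption 4.1. We split $\mathbb E[c_i]-b_i(s)$ according to the index $j$ that receives the vote. By (7), the indices $j\in U$ contribute

$$O\big(n^{q/6}\alpha\ell(\ell\Delta)^q\big)=O(\lambda\Delta^q\,\ell n^{-q/12})=o(\lambda\Delta^q).$$

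For $q=1$, by (5), the remaining indices contribute

$$\frac\ell d\sum_{j\notin\mathcal S}\gamma_{ij}\big[a_j+o(|a_j|+\bar a)+O(\alpha\Delta)\big]=\frac{\ell}{\sqrt n}\big(\theta_i+o(\Delta)\big).$$

For $q=2$, by (6), they contribute

$$\frac{\ell^2}{2d}\sum_{j\notin\mathcal S}(\gamma_{ij}^2-1)\big[a_j^2-\bar a^2+o(a_j^2+\bar a^2)+O(\alpha\Delta^2)\big]=\frac{\ell^2}{2n}\big(\kappa\theta_i^2+o(\Delta^2)\big).$$

In both displays, the main term comes from substituting (2) and applying Assumptions 4.2 and 4.3. In particular, the term $-\bar a^2$ is negligible because $\frac1d\sum_j(\gamma_{ij}^2-1)=o(1)$. The error terms are bounded by Cauchy–Schwarz, using $\frac1d\sum_j\gamma_{kj}^{2q}=O(1)$ for all $k$, and $\alpha n^{q/2}=o(1)$.

By (4) and the same assumptions, the indices $j\notin\mathcal S$ contribute $\kappa_q+o(1)$ to $\mathbb E[c_i^2]$. By (7), those in $U$ contribute $O(n^{q/3}\alpha\ell)=o(1)$. ∎

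*Proof of Lemma A.4.* Let $R=e^L$ and $F(x)=x\log x-x+1$. Write $\mathbb E_0$ for expectation under $\boldsymbol\theta=0$. Then $\mathbb E[L]=\mathbb E_0[F(R)]$ and $\mathbb E[L^2]=\mathbb E_0[R\log^2R]$. Both $F(x)$ and $x\log^2x$ are at most $(x-1)^2$.

On the event $J\ne k$, (4) gives $R=1+o(1)$, so $F(R)=(\frac12+o(1))(R-1)^2$. By (2), $\bar a^2=(1+o(1))\Delta^2/n$. For $q=2$ we also have

$$\frac1d\sum_{j\notin\mathcal S}(a_j^2-\bar a^2)^2=(\kappa+o(1))\frac{\Delta^4}{n^2}.$$

Use (5) if $q=1$, and (6) if $q=2$. The triangle inequality in $L^2$ and (3) yield

$$\mathbb E_0[(R-1)^2;J\ne k]\le2D\big(1+o(1)+O(\alpha n^{q/2})\big)^2\le2D\big(1+o(1)+O(\delta)\big).$$

It remains to treat the event $J=k$. If $\ell\Delta\le1$, then $\alpha\le e/d$, and (7) gives

$$\mathbb E_0[(R-1)^2;J=k]=O\big(d\alpha^2\ell^2(\ell\Delta)^{2q}\big)=O\big(\alpha\ell^2(\ell\Delta)^{2q}\big).$$

If $\ell\Delta>1$, we use $R\le3d$. It implies that $F(R)$ and $R\log^2R$ are $O((1+R)\ell^4)$, so by (7) this event contributes $O(\alpha\ell^5)$. In either case the contribution is $O(\alpha\ell^5(\ell\Delta)^{2q})=O(D\delta)$. ∎

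### A.3 Proof of Lemma A.1

The hypothesis $\alpha=o(1)$ means that $\ell-\Delta\to\infty$. For $t\ge0$ define

$$\Lambda=2d\,\Phi^c(t),\qquad \psi=2d\,\phi(t),\qquad \chi=\ell+\psi,\qquad \omega=e^{-\Lambda/6}+d^{-4}.$$

Call a Gaussian vector $Y$ with $d-O(1)$ coordinates *regular* if

- its covariance is entrywise within $O(\nu)$ of the identity;
- $|\mathbb EY_i|=O(\nu\ell)$ for $i\notin U$, and $|\mathbb EY_i|\le\Delta+O(\nu\ell)$ for $i\in U$.

If we condition on a bounded number of coordinates taking values of size $O(\ell)$, the remaining vector is again regular. Since $\nu\ell^2\to0$, the joint density of a bounded number of coordinates, at a point with entries $y_i=O(\ell)$, equals

$$(1+o(1))\prod_{i\notin U}\phi(y_i)\prod_{i\in U}\phi(y_i-\mathbb EY_i), \tag{11}$$

where the products run over the chosen coordinates.

For $i\in U$ and $0\le t\le4\ell$, we also have

$$\phi(\pm t-\mathbb EY_i)=O\big(e^{-(t-\Delta)_+^2/2}\big)=O(\alpha(1+\psi)). \tag{12}$$

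The last step is clear for $t\ge\ell$. For $t<\ell$ it follows from

$$e^{-(t-\Delta)_+^2/2}=\alpha\exp\int_t^\ell(x-\Delta)_+\,dx\le\alpha\,d\,e^{-t^2/2}.$$

We need the classical Poisson approximation for Gaussian maxima (Berman, 1964), with an error that can be integrated over low levels $t$.

**Lemma A.5.** *If $Y$ is regular, then $\Pr[\|Y\|_\infty\le t]=e^{-\Lambda}+o(\omega)$, uniformly in $0\le t\le4\ell$.*

*Proof.* We first bound the probability from above. Discard the coordinates in $U$ and standardize the others. Their correlations are at most some $\eta=O(\nu)$. Slepian's inequality (Slepian, 1962) states that increasing the correlations of standard Gaussians increases the probability that all lie below a given level. We compare with $\sqrt\eta\,\zeta_0+\sqrt{1-\eta}\,\zeta_i$, for independent standard Gaussians $\zeta_i$, and separate the event $\zeta_0<-3\ell$. This gives

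$$\Pr[\|Y\|_\infty\le t]\le d^{-9}+\big(1-\Phi^c(t+O(\sqrt\nu\,\ell))\big)^{d-O(1)}\le d^{-9}+e^{-\Lambda/3}\le\omega^2 .$$

Here we used $\Phi^c(t+O(\sqrt\nu\,\ell))=(1+o(1))\Phi^c(t)$, which holds because $\sqrt\nu\,\ell^2\to0$. Thus the error $\mathcal E=|\Pr[\|Y\|_\infty\le t]-e^{-\Lambda}|$ is at most $\omega^2$.

Next we show that $\mathcal E=o(1)$ uniformly. It suffices to consider sequences along which $\Lambda\to\Lambda_0\in[0,\infty]$. The case $\Lambda_0=\infty$ follows from $\mathcal E\le\omega^2$.

If $\Lambda_0<\infty$, then $t\ge\ell-o(1)$, so with high probability the coordinates in $U$ lie in $[-t,t]$. Fix an integer $k$. Any $k$ coordinates outside $U$ all exceed $t$ in absolute value with probability $(1+o(1))(2\Phi^c(t))^k$. To see this, integrate (11) over $t<|y_i|\le C_k\ell$, with $C_k$ so large that the remaining tail is $o(\Phi^c(4\ell)^k)$. The factorial moments of the number of exceedances therefore tend to $\Lambda_0^k$. Hence the probability of no exceedance tends to $e^{-\Lambda_0}$.

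Combining the two bounds gives $\mathcal E\le\sqrt{\mathcal E}\,\omega=o(\omega)$. ∎

We will use the following integrals over $[0,4\ell]$, for $q=0,1,2$:

$$\int\psi\chi^q\omega\,dt=O(\ell^q),\qquad \int\chi^q\omega\,dt=O(\ell^{q+1}), \tag{13}$$

$$\int t^q\psi e^{-\Lambda}dt=(1+o(1))\ell^q,\qquad \int t\psi^2e^{-\Lambda}dt=(1+o(1))\ell^2. \tag{14}$$

To verify them, substitute $x=\Lambda(t)$, so that $dx=-\psi\,dt$, and use the Mills ratio bound $\psi\le(1+t)\Lambda\le5\ell x$. The term $d^{-4}$ of $\omega$ is negligible since $\psi\le d$. This gives (13). For each fixed $x>0$ we have $t/\ell\to1$ and $\psi/(\ell x)\to1$, so dominated convergence gives (14).

*Proof of Lemma A.1.* We may assume that $\Sigma$ is nonsingular. Indeed, the estimates are uniform for $\Sigma+\eta\mathbf I$ as $\eta\downarrow0$, and the probabilities converge because ties have probability zero.

Fix $j$. For $|\tau|\le1$, let $f(\tau)$ be the value of $p_j^+$ when the mean is $\tau\mathbf a$. Then $p_j^\pm=f(\pm1)$ and $p_j^0=f(0)$. Conditioning on $Z_j=t$ gives

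$$f(\tau)=\int_0^\infty\rho\,\Psi\,dt,$$

where $\rho$ is the density of $Z_j$ at $t$, and $\Psi=\Pr[\|Y\|_\infty\le t]$. The vector $Y=(Y_i)_{i\ne j}$ is Gaussian. Its covariance $\Gamma$ does not depend on $\tau$, and its mean is

$$h_i=\tau g_i+t\,\Sigma_{ij}/\Sigma_{jj},\qquad\text{where}\quad g_i=a_i-a_j\Sigma_{ij}/\Sigma_{jj}=O(\Delta).$$

Let $\bar g^2=\frac1d\sum_{i\notin U\cup\{j\}}g_i^2$. In Steps 1 and 2 we assume $t\le4\ell$, so that $Y$ is regular.

*Step 1: derivatives of $\Psi$.* For $u=\pm1$, let $A_i^u$ be the density of $Y_i$ at $ut$, multiplied by the conditional probability that all other coordinates lie in $[-t,t]$. Define $B_{ik}^{uu'}$ in the same way for $(Y_i,Y_k)=(ut,u't)$. Writing $\partial_i=\partial/\partial h_i$, we have the exact identities

$$\partial_i\Psi=-\sum_uuA_i^u,\qquad \partial_i\partial_k\Psi=\sum_{u,u'}uu'B_{ik}^{uu'}\quad(i\ne k), \tag{15}$$

$$\sum_k\Gamma_{ik}\,\partial_k\partial_i\Psi=-\sum_u(t-uh_i)A_i^u. \tag{16}$$

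The identities (15) follow from the fundamental theorem of calculus. For (16), note that the density $\varphi$ of $Y$ satisfies $\sum_k\Gamma_{ik}\partial_k\varphi=(y_i-h_i)\varphi$, and integrate over the two faces $y_i=ut$ of the cube.

For distinct $i,k\notin U$, Lemma A.5 and (11) give

$$A_i^u=\frac{\psi}{2d}\big(e^{-\Lambda}+o(\omega)\big),\qquad B_{ik}^{uu'}=\frac{\psi^2}{4d^2}\big(e^{-\Lambda}+o(\omega)\big).$$

The main terms do not depend on the signs, so they cancel in (15). Hence, for these indices,

$$\partial_i\Psi=o(\chi\omega/d),\qquad \partial_i\partial_k\Psi=o(\chi^2\omega/d^2).$$

To cover all indices, put $w_i=1/d$ for $i\notin U$ and $w_i=\alpha$ for $i\in U$. By Lemma A.5, (11) and (12), we have $A_i^u=O(w_i\chi\omega)$ and $B_{ik}^{uu'}=O(w_iw_k\chi^2\omega)$. Since $\sum_kw_k=O(1)$, the terms $k\ne i$ in (16) total $O(\nu w_i\chi^2\omega)$. Therefore

$$\partial_i^2\Psi=\frac{-t\psi e^{-\Lambda}+o(\chi^2\omega)}{d}\quad(i\notin U),\qquad \partial_i^2\Psi=O(\alpha\chi^2\omega)\quad(i\in U).$$

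Now apply the chain rule, and use $\frac1d\sum_{i\notin U\cup\{j\}}|g_i|\le\bar g$. With dots denoting derivatives in $\tau$,

$$\dot\Psi=\chi\omega\,[o(\bar g)+O(\alpha\Delta)],\qquad \ddot\Psi=-t\psi e^{-\Lambda}\bar g^2+\chi^2\omega\,[o(\bar g^2)+O(\alpha\Delta^2)]. \tag{17}$$

*Step 2: derivatives of $\rho$.* The function $\rho$ is the density of $\mathcal N(\tau a_j,\Sigma_{jj})$. For $j\notin U$, direct differentiation gives

$$2d\rho=\psi(1+o(1)),\qquad 2d\dot\rho=\psi a_j(t+o(\ell)),\qquad 2d\ddot\rho=\psi a_j^2(t^2+o(\ell^2)). \tag{18}$$

For $j\in U$ and $q=0,1,2$, (12) shows that the $q$-th derivative of $\rho$ is $O(\alpha(1+\psi)(\ell\Delta)^q)$.

*Step 3: the range $t>4\ell$.* Here the $q$-th derivative of $\rho$ is $O((t\Delta)^qe^{-t^2/4})$. The quantities $A_i^u$ and $B_{ik}^{uu'}$ are $O(1)$, so (15) and (16) give $\dot\Psi=O(d\Delta)$ and $\ddot\Psi=O(td^2\Delta^2)$. These bounds justify differentiating under the integral. They also show that this range contributes $O(d^{-5}\Delta^q)$ to $f^{(q)}$. Since $\alpha\ge1/d$, this is absorbed by the error terms below.

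*Step 4: integration.* Let $j\notin U$. Then $|\bar g-\bar a|=O((\nu+d^{-1/2})|a_j|)=o(|a_j|)$. Combine Lemma A.5, (17) and (18) by the product rule, and integrate using (13) and (14). Uniformly in $|\tau|\le1$,

$$2d\,f=1+o(1),\qquad 2d\,f'=\ell\,[a_j+o(|a_j|+\bar a)+O(\alpha\Delta)],$$

$$2d\,f''=\ell^2[a_j^2-\bar a^2+o(a_j^2+\bar a^2)+O(\alpha\Delta^2)].$$

In the last formula, $a_j^2$ comes from $\ddot\rho\,\Psi$ and $-\bar a^2$ comes from $\rho\,\ddot\Psi$. The cross term $2\dot\rho\dot\Psi$ contributes $\ell^2[o(|a_j|\bar g)+O(\alpha\Delta^2)]$.

For $j\in U$, the same product rule and (13) give

$$f^{(q)}=O\Big(\alpha\Delta^q\int_0^{4\ell}(1+\psi)\chi^q\omega\,dt+d^{-5}\Delta^q\Big)=O\big(\alpha\ell(\ell\Delta)^q\big).$$

Finally, $f(\pm1)-f(0)=\int_0^{\pm1}f'\,d\tau$ and $f(1)+f(-1)-2f(0)=\int_{-1}^1(1-|\tau|)f''\,d\tau$. This proves (4)–(7). ∎

### A.4 Proof of Theorem 4.3

Let $\Delta=\theta_{\min}=\sqrt r\,\ell$, and let $\boldsymbol\theta=\Delta\mathbf e_k$ with $k$ uniform on $[d]$. Under this prior we may assume that the scheme is deterministic. We will show that the mutual information $I$ between $k$ and any one message satisfies

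$$I\le(1+o(1))\frac{\Delta^2\ell^2}{2n}=(1+o(1))\frac{\log d}{M_1}. \tag{19}$$

The messages are independent given $k$, so their joint information about $k$ is then at most $(1-\epsilon+o(1))\log d$. The theorem follows from Fano's inequality.

*Step 1: Hermite expansion.* A message partitions $\mathbb R^n$ into at most $2d$ cells $V$. Let $P_V$ be the standard Gaussian measure of $V$, and ignore null cells. The likelihood ratio of $V$ under $k$, against pure noise, is

$$R_k(V)=\mathbb E\big[e^{\Delta\langle\mathbf x_k,\boldsymbol\xi\rangle-\Delta^2/2}\,\big|\,\boldsymbol\xi\in V\big]=\sum_{p\ge0}\frac{\Delta^p}{\sqrt{p!}}\,g^{(p)}_k(V).$$

Here $g^{(p)}_k(V)=\mathbb E[H_p(\langle\mathbf x_k,\boldsymbol\xi\rangle)\mid\boldsymbol\xi\in V]$, and $H_p$ is the orthonormal Hermite polynomial of degree $p$. For an array $g_k(V)$, write $\|g\|^2=\frac1d\sum_{k,V}P_V\,g_k(V)^2$.

Let $\Pi_p$ be the projection onto Hermite degree $p$, and put $W_p=\sum_V\|\Pi_p\mathbb 1_V\|_2^2/P_V$. The functions $H_p(\langle\mathbf x_k,\cdot\rangle)$ have Gram matrix $\mathbf G^{\circ p}$, so

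$$\|g^{(p)}\|^2\le W_p\,\|\mathbf G^{\circ p}\|/d. \tag{20}$$

We bound $W_p$ by the standard hypercontractive argument. Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) states that for $0<z\le1$,

$$\sum_pz^p\|\Pi_pf\|_2^2\le\|f\|_{1+z}^2,\qquad \|f\|_4^2\le\sum_p3^p\|\Pi_pf\|_2^2. \tag{21}$$

Applying the first inequality to each cell, and then using concavity, gives

$$\sum_pz^pW_p\le\sum_VP_V^{(1-z)/(1+z)}\le(2d)^{2z/(1+z)}. \tag{22}$$

Since $W_0=1$, letting $z\to0$ gives $W_1\le2\log(2d)$. Taking $z=\ell^{-2}$ gives $W_p=O(\ell^{2p})$, uniformly in $p$.

*Step 2: only degree one matters.* By (20) and Assumption 4.4,

$$\|\Delta g^{(1)}\|^2\le(1+o(1))\Delta^2\ell^2/n. \tag{23}$$

Let $\bar g(V)$ be the average of $g^{(2)}_k(V)$ over $k$. After subtracting their average over $k$, the functions $H_2(\langle\mathbf x_k,\cdot\rangle)$ have a Gram matrix of norm at most $\|\mathbf G\circ\mathbf G-\frac1n\mathbf 1\mathbf 1^\top\|$. As in (20), this gives $\|g^{(2)}-\bar g\|^2=o(1/n)$.

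For $p\ge3$, Gershgorin's theorem and $\sum_jG_{ij}^2\le\|\mathbf G\|$ give $\|\mathbf G^{\circ p}\|\le1+2\nu^{p-2}d/n$. So the terms of $R$ of degree at least three have total norm at most

$$\frac1{\sqrt d}\sum_{p\ge3}\frac{\Delta^p\sqrt{W_p}}{\sqrt{p!}}+O\Big(\frac1{\sqrt n}\sum_{p\ge3}(\Delta\ell)^p\nu^{(p-2)/2}\Big).$$

The second term is $o(\Delta\ell/\sqrt n)$, because $\Delta\le\ell$ and $\ell^4\sqrt\nu\to0$.

For the first term, take $z=\max\{\sqrt r/(1-\sqrt r),\ \ell^{-2}\}$. The hypothesis on $n$ forces $r<1/4$, so $z\le1$. By Cauchy–Schwarz and (22), the square of the first term is at most

$$\frac1d\big(e^{\Delta^2/z}-1\big)(2d)^{2z/(1+z)}=O\big(\Delta^2\ell^2\,d^{-1+2\sqrt r(1-\sqrt r)+2\sqrt r}\big)=O(\Delta^2\ell^2d^{1-2\beta}).$$

This is $o(\Delta^2\ell^2/n)$ by hypothesis. Altogether, with $Q(V)=1+\Delta^2\bar g(V)/\sqrt2$,

$$R_k(V)=Q(V)+\Delta g^{(1)}_k(V)+e_k(V),\qquad \|e\|=o(\Delta\ell/\sqrt n). \tag{24}$$

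*Step 3: mutual information.* Recall that $F(x)=x\log x-x+1$. For any positive numbers $Q'(V)$,

$$I\le\frac1d\sum_{k,V}P_V\,Q'(V)\,F\big(R_k(V)/Q'(V)\big). \tag{25}$$

Indeed, the right side is minimized when $Q'(V)$ is the average of $R_k(V)$ over $k$, and it then equals $I$.

Call $V$ small if $P_V<d^{-20}$, and large otherwise. On small cells take $Q'=1$. By the second inequality in (21),

$$\big\|e^{\Delta\langle\mathbf x_k,\boldsymbol\xi\rangle-\Delta^2/2}-1\big\|_4^2\le e^{3\Delta^2}-1\le3\Delta^2d^6 .$$

The small cells have total measure at most $2d^{-19}$. By $F(x)\le(x-1)^2$, Jensen's inequality and Cauchy–Schwarz, they contribute $O(\Delta^2d^{-3})$ to (25).

For a large cell, (21) with $z=\ell^{-2}$ gives $\|\Pi_p\mathbb 1_V\|_2/P_V=O(\ell^p)$. Hence $g^{(1)}_k(V)=\langle\mathbf x_k,\mathbf c\rangle$ for a vector $\mathbf c$ of norm $O(\ell)$. Likewise $\bar g(V)=O(\ell^2/\sqrt n)$, since $\|\mathbf G\circ\mathbf G\|=O(d/n)$. So $Q(V)=1+o(1)$, and we take $Q'=Q$.

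Fix $\eta\in(0,1/2)$. Where $|R-Q|\le2\eta$, Taylor's theorem gives

$$QF(R/Q)\le\frac{(R-Q)^2}{2(1-2\eta-o(1))}.$$

Elsewhere, (24) gives

$$QF(R/Q)\le\frac{(R-Q)^2}{Q}=O\Big(e^2+\big(\Delta g^{(1)}\big)^2\,\mathbb 1\{|\Delta g^{(1)}|>\eta\}\Big).$$

To bound the last term, note that any set of at most $1/\nu$ columns has a Gram matrix of norm at most $2$. The sum of $\langle\mathbf x_k,\mathbf c\rangle^2$ over such a set is therefore $O(\ell^2)$. Each index with $|\Delta g^{(1)}_k(V)|>\eta$ contributes at least $\eta^2/\ell^2$ to this sum. Since $\ell^4=o(1/\nu)$, there are fewer than $1/\nu$ such indices. The last term thus adds $O(\Delta^2\ell^2/d)=o(\Delta^2\ell^2/n)$ to (25).

By (23) and (24), we conclude that $I\le(1+o(1))\Delta^2\ell^2/(2n(1-2\eta))$. As $\eta$ was arbitrary, (19) follows. ∎

### A.5 Designs that satisfy the assumptions

**Lemma A.6.**

*(a) If $\mathbf X\mathbf X^\top=(d/n)\mathbf I$, $n=o(d)$ and Assumption 4.1 holds, then Assumption 4.2 holds.*

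*(b) Let $\log^{13}d\le n\le d$. Let the columns of $\mathbf X$ be independent, and uniform either on the unit sphere or on $\{\pm n^{-1/2}\}^n$. For every constant $C$, with probability $1-O(d^{-C})$, Assumptions 4.1–4.3 hold with $\kappa=2$. So does Assumption 4.4 if $n=o(d/\log^2d)$.*

By a union bound, part (b) covers one shared matrix as well as polynomially many different ones.

*Proof.* (a) The average in Assumption 4.2 is the $(i,k)$ entry of $\frac nd(\mathbf G-\mathbf I)^2=\mathbf G-\frac nd(2\mathbf G-\mathbf I)$.

(b) For $i\ne j$ we have $\Pr[|G_{ij}|>\nu]\le2e^{-n^{1/3}/2}$, which gives Assumption 4.1.

Condition on the columns $i,i',k,l$, which need not be distinct. For any other index $j$, we have $\mathbb E[\gamma_{ij}\gamma_{kj}]=G_{ik}$ and

$$\mathbb E[\gamma_{ij}\gamma_{i'j}\gamma_{kj}\gamma_{lj}]=G_{ii'}G_{kl}+G_{ik}G_{i'l}+G_{il}G_{i'k}+O(1/n).$$

These products are independent over $j$, and have bounded moments of every fixed order. By Rosenthal's inequality and a union bound, all their averages are within $d^{-1/4}$ of their means, with probability $1-O(d^{-C})$. The omitted values of $j$ contribute $O(n^{2/3}/d)$. This gives Assumptions 4.2 and 4.3 with $\kappa=2$.

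For Assumption 4.4, let $\mathbf N$ have entries $\gamma_{ij}^2-1$. By the same estimates, $\mathbf N^2/d$ has diagonal entries $O(1)$ and off-diagonal entries $O(\nu^2+d^{-1/4})$. Hence $\|\mathbf N\|=O(d\nu+d^{7/8})$. Since $n\,\mathbf G\circ\mathbf G-\mathbf 1\mathbf 1^\top=\mathbf N+n\mathbf I$, the second condition follows.

Finally, $\sqrt n\,\mathbf X^\top$ has $d$ independent isotropic sub-Gaussian rows. The norm of such a matrix is at most $\sqrt d+O(\sqrt n)+x$ with probability $1-2e^{-\Omega(x^2)}$ (Vershynin, 2012, Theorem 5.39). Taking $x=d^{1/4}$ gives the first condition. ∎
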